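\documentclass[11pt]{amsart}
\usepackage[a4paper,left=3cm,right=3cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Filling the diagram $(\lambda_1,\mu_1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ftouhi and Henrot showed that the Blaschke--Santal\'o diagram of the first Dirichlet and Neumann eigenvalues of plane domains is dense in the strip defined by the Faber--Krahn and Weinberger inequalities. We give a short elementary proof, which applies the two-dimensional intermediate value theorem to one explicit family of domains. It needs no homogenization, and it shows in addition that every interior point of the strip is attained.
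\end{abstract}

\maketitle

\section{Introduction}

Let $\lambda_1(\Omega)$ and $\mu_1(\Omega)$ be the first Dirichlet eigenvalue and the first non-trivial Neumann eigenvalue of the Laplacian on a bounded Lipschitz open set $\Omega\subset\R^2$. Can one prescribe these two numbers together with the area? Ftouhi and Henrot \cite{FH} take as an example the values $|\Omega|=\pi$, $\lambda_1(\Omega)=20$ and $\mu_1(\Omega)=3$. In terms of the scale invariant quantities
$$x(\Omega)=|\Omega|\lambda_1(\Omega),\qquad y(\Omega)=|\Omega|\mu_1(\Omega),$$
the problem is to find the {\it Blaschke--Santal\'o diagram}
$$\mathcal E=\{(x(\Omega),y(\Omega)):\ \Omega\subset\R^2\text{ bounded, open and Lipschitz}\}.$$
Similar diagrams have been studied for two Dirichlet eigenvalues in \cite{BBF}, and for the perimeter and $\lambda_1$ in \cite{FL}.

We write $z=re^{i\theta}$ for a point of the plane, $B(c,\rho)$ for an open disc, and $\D=B(0,1)$. The eigenvalues are given by
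\begin{equation}\label{var}
\lambda_1(\Omega)=\min_{\substack{u\in H^1_0(\Omega)\\ u\neq0}}\frac{\int_\Omega|\nabla u|^2}{\int_\Omega u^2},
\qquad
\mu_1(\Omega)=\min_{\substack{u\in H^1(\Omega)\\ u\text{ non-constant}}}\frac{\int_\Omega|\nabla u|^2}{\min_{m\in\R}\int_\Omega (u-m)^2},
\end{equation}
where the best $m$ is the mean value of $u$. Disconnected sets are allowed, and for them $\mu_1=0$. The inequalities of Faber--Krahn and Weinberger (see \cite{BdP}, \cite{W}) state that
\begin{equation}\label{classical}
x(\Omega)\geq x_*:=x(\D)\approx 5.78\,\pi,\qquad y(\Omega)\leq y_*:=y(\D)\approx 3.39\,\pi,
\end{equation}
and in each of them equality holds only for discs.

The main result of \cite{FH}, Theorem 2.7 there, says that these inequalities form a complete system: $\overline{\mathcal E}=[x_*,+\infty)\times[0,y_*]$. The proof in \cite{FH}, the only one we know of, first follows the left side of this strip with a path of dumbbells. This step uses \v Sver\'ak's theorem and Chenais' extension theorem under a uniform cone condition. The proof then moves horizontally by computing the limits of both eigenvalues on critically perforated domains. This step uses the homogenization theorems of Cioranescu--Murat \cite{CM} and Vanninathan \cite{V}.

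In Section \ref{secgen} we prove the theorem without any of these four results. Given a point inside the strip, we surround it by a family of domains indexed by a rectangle. Each side of the rectangle then requires a single one-sided estimate, and no limit problem has to be identified. The tools are the Poincar\'e inequality, Rellich's theorem on a disc, the extension of $H^1$ functions from one fixed annulus, and the intermediate value theorem in two variables.

We keep from \cite{FH} the idea of raising $\lambda_1$ with holes and lowering $\mu_1$ with a thin appendage. The two lemmas of Section \ref{secperf} are of a classical kind, and we prove them in full. The first follows Rauch and Taylor \cite{RT}, and the same compactness argument appears in \cite[Theorem 2.4]{FH}. The second is an elementary relative of a bound of Lieb \cite{L}. A multidimensional intermediate value theorem was used to prescribe Neumann eigenvalues by Hempel, Kriecherbauer and Plankensteiner \cite{HKP} (see also \cite{BK}), and winding numbers were used to fill a diagram in \cite{FL}.

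The proof also determines $\mathcal E$ itself, and so settles two points left open in \cite{FH}:
\begin{itemize}
\item there is a smooth connected domain of area $\pi$ with $\lambda_1=20$ and $\mu_1=3$, because $(20\pi,3\pi)$ is interior to the strip;
\item the set $\mathcal E$ is not closed.
\end{itemize}
The diagram of convex sets, also studied in \cite{FH}, is a separate problem which we do not consider.

\section{The diagram for Lipschitz sets}\label{secgen}

\subsection{Eigenvalues of perforated domains}\label{secperf}

We say that a finite union $H$ of closed discs is {\it well separated} in a disc $D$ if the concentric open discs of twice the radius are pairwise disjoint and contained in $D$.

\begin{lemma}\label{lemN}
For every $y_0\in(0,y_*)$ there is $\delta>0$ such that $y(D\setminus H)>y_0$ whenever $H$ is well separated in a disc $D$ and $|H|\leq\delta|D|$.
\end{lemma}

\begin{proof}
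Let $U=B(0,2)\setminus\overline\D$ and fix a bounded extension operator $P:H^1(U)\to H^1(B(0,2))$. If $u\in H^1(U)$ has mean value $m$, then $\tilde u=m+P(u-m)$ extends $u$, and the Poincar\'e inequality on $U$ gives
\begin{equation}\label{ext}
\int_{B(0,2)}|\nabla\tilde u|^2\leq C\int_U|\nabla u|^2 .
\end{equation}
The constant $C$ is unchanged by translations and dilations.

Suppose that the lemma is false. After scaling, we have sets $\Omega_k=\D\setminus H_k$ with $H_k$ well separated in $\D$, $|H_k|\to0$ and $y(\Omega_k)\leq y_0$. Choose $u_k\in H^1(\Omega_k)$ with zero mean, $\int_{\Omega_k}u_k^2=1$ and $\int_{\Omega_k}|\nabla u_k|^2=\mu_1(\Omega_k)$. Extend $u_k$ to each hole as in \eqref{ext}, subtract the mean value $m_k$ over $\D$, and call the result $v_k$. Then
$$\int_\D v_k=0,\qquad \int_\D v_k^2\geq\int_{\Omega_k}(u_k-m_k)^2\geq1,\qquad \int_\D|\nabla v_k|^2\leq (1+C)\frac{y_0}{|\Omega_k|}.$$
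By the Poincar\'e inequality and Rellich's theorem, a subsequence converges weakly in $H^1(\D)$ and strongly in $L^2(\D)$ to some $v$, with $\int_\D v=0$ and $\int_\D v^2\geq1$. Since $|H_k|\to0$, we also have $\mathbf 1_{\Omega_k}\nabla v_k\rightharpoonup\nabla v$ in $L^2(\D)$. Hence
$$\mu_1(\D)\leq\int_\D|\nabla v|^2\leq\liminf\int_{\Omega_k}|\nabla u_k|^2\leq\frac{y_0}{\pi},$$
which contradicts $y_0<y_*$.
\end{proof}

For $c\in\eps\mathbb Z^2$, let $Q_c$ be the square $c+(-\eps/2,\eps/2)^2$.

\begin{lemma}\label{lemD}
If $|Q_c\setminus\Omega|\geq\alpha|Q_c|$ for all $c\in\eps\mathbb Z^2$, then $\lambda_1(\Omega)\geq\alpha\pi^2/\eps^2$.
\end{lemma}

\begin{proof}
Extend $u\in H^1_0(\Omega)$ by zero. The Cauchy--Schwarz inequality gives $(\int_{Q_c}u)^2\leq(1-\alpha)|Q_c|\int_{Q_c}u^2$. As $\mu_1(Q_c)=\pi^2/\eps^2$, we obtain
$$\frac{\eps^2}{\pi^2}\int_{Q_c}|\nabla u|^2\geq\int_{Q_c}u^2-\frac1{|Q_c|}\Big(\int_{Q_c}u\Big)^2\geq\alpha\int_{Q_c}u^2 .$$
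It remains to sum over $c$.
\end{proof}

\subsection{Filling the strip}

We use the intermediate value theorem in the following form \cite{M}.

\begin{theorem}[Poincar\'e--Miranda]\label{PM}
Let $F$ and $G$ be continuous real functions on $[0,S]\times[0,1]$. If $F(0,t)>0>F(S,t)$ for all $t$, and $G(s,0)>0>G(s,1)$ for all $s$, then $F$ and $G$ have a common zero.
\end{theorem}

\begin{lemma}\label{lemfill}
Let $x_0>x_*$ and $0<y_0<y_*$. There is a smooth, bounded and connected open set $\Omega$ with $x(\Omega)=x_0$ and $y(\Omega)=y_0$.
\end{lemma}

\begin{proof}
We perforate the unit disc once and for all, and then move only the outer boundary. A parameter $s$ inflates the disc, and a parameter $t$ pushes out two thin spikes, as in Figure \ref{fig}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\draw[thick,domain=0:360,samples=361] plot (\x:{0.5*cos(\x)+sqrt(0.25*cos(\x)*cos(\x)+2)+2*max(0,1-28*abs(sin(\x)))});
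\draw[dashed] (0,0) circle (1);
\foreach \i in {-2,...,2}{\foreach \j in {-2,...,2}{\fill (0.3*\i,0.3*\j) circle (0.035);}}
\end{tikzpicture}
\caption{A sketch of $\Omega_{s,t}$. The unit circle is dashed.}
\label{fig}
\end{figure}

\medskip\noindent{\bf The holes.}
Take $\delta$ from Lemma \ref{lemN}. Fix $\kappa\in(0,1/8]$ with $4\pi\kappa^2\leq\delta$, and then $\eps\in(0,1)$ with $\pi^3\kappa^2/\eps^2>x_0$. Put $\rho=\kappa\eps$ and
$$H=\bigcup\big\{\overline{B(c,\rho)}:\ c\in\eps\mathbb Z^2,\ |c|\leq1-2\rho\big\}.$$
Since $B(c,4\rho)\subset Q_c$, the set $H$ is well separated in every disc containing $\D$. Each hole fills the fraction $\pi\kappa^2$ of its square, and these squares lie in $B(0,2)$. Thus $|H|\leq4\pi\kappa^2|\D|$, so that $|H|\leq\delta|\D|$ and $|\D\setminus H|\geq2$. Moreover,
\begin{equation}\label{miss}
\text{every square $Q_c$ contains a disc of radius $\rho$ disjoint from $\D\setminus H$.}
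\end{equation}
Indeed, if $|c|\leq1-2\rho$ we take the hole. Otherwise we take $B(c+3\rho c/|c|,\rho)$, which lies outside $\D$.

\medskip\noindent{\bf The outer boundary.}
Fix $S>0$ with $(1+1/S)^2x_*<x_0$. For $s\in[0,S]$, the disc $D_s=B((s,0),1+s)$ is the set $\{r<f_s(\theta)\}$, where
$$f_s(\theta)=s\cos\theta+\sqrt{s^2\cos^2\theta+2s+1}\ \in[1,1+2S].$$
For the spikes, take smooth $\pi$-periodic functions $h_n\geq0$ such that
$$\int_0^{2\pi}h_n^2\to0,\qquad\int_0^{2\pi}h_n^4\to+\infty .$$
For example, set $h_n(\theta)=n\,\phi(n^3\theta)$ on $[0,\pi]$, where $\phi\geq0$ is smooth, non-zero and supported in $(0,\pi)$. For $(s,t)\in[0,S]\times[0,1]$ we define the smooth connected domain
$$\Omega_{s,t}=\{re^{i\theta}:\ 0\leq r<f_s(\theta)+t\,h_n(\theta)\}\setminus H .$$
It is the union of $D_s\setminus H$ and a set of area at most
$$\eta_n:=\int_0^{2\pi}\Big((1+2S)h_n+\frac12h_n^2\Big)\longrightarrow0 .$$

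\medskip\noindent{\bf The four sides.}
The following inequalities hold for all large $n$, uniformly in $s$ and $t$.

\begin{itemize}
\item {\it $x(\Omega_{0,t})>x_0$.} As soon as $\eta_n\leq\pi\rho^2/2$, property \eqref{miss} allows us to apply Lemma \ref{lemD} with $\alpha=\pi\kappa^2/2$. Since $|\Omega_{0,t}|\geq2$, we get $x(\Omega_{0,t})\geq\pi^3\kappa^2/\eps^2>x_0$.

\smallskip
\item {\it $x(\Omega_{S,t})<x_0$.} The domain contains $D_S\setminus\D$, which contains the disc $B((1+S,0),S)$. By monotonicity of $\lambda_1$,
$$x(\Omega_{S,t})\leq\big(\pi(1+S)^2+\eta_n\big)\frac{\lambda_1(\D)}{S^2}\longrightarrow(1+1/S)^2x_*<x_0 .$$

\item {\it $y(\Omega_{s,0})>y_0$.} This is Lemma \ref{lemN}, because $\Omega_{s,0}=D_s\setminus H$ and $|H|\leq\delta|D_s|$.

\smallskip
\item {\it $y(\Omega_{s,1})<y_0$.} Let $g$ be the centroid of $\Omega=\Omega_{s,1}$. Using the two coordinates as test functions in \eqref{var} and adding, we get $\mu_1(\Omega)\int_\Omega|z-g|^2\leq2|\Omega|$. The set $T=\{1\leq r<1+h_n(\theta)\}$ lies in $\Omega$ and is symmetric about the origin, so
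$$\int_\Omega|z-g|^2\geq\int_T|z-g|^2\geq\int_T|z|^2\geq\frac14\int_0^{2\pi}h_n^4 .$$
Therefore $y(\Omega_{s,1})\leq8(|D_S|+\eta_n)^2/\int_0^{2\pi}h_n^4\to0$.
\end{itemize}
From now on $n$ is fixed so that all four inequalities hold.

\medskip\noindent{\bf Continuity.}
Let $\chi$ be smooth and non-decreasing on $[0,1]$, with $\chi=0$ on $[0,1-\rho]$ and $\chi(1)=1$. For $p=(s,t)$, the radial stretching
$$\Phi_p(re^{i\theta})=\big(r+\chi(r)\,(f_s(\theta)+t\,h_n(\theta)-1)\big)e^{i\theta}$$
is the identity on $\{r\leq1-\rho\}\supset H$ and has radial derivative at least $1$. It is thus a diffeomorphism from $\overline{\Omega_{0,0}}$ onto $\overline{\Omega_p}$, and it depends continuously on $p$ in the $C^1$ norm. As $p\to q$, the differential of $\Phi_p\circ\Phi_q^{-1}:\Omega_q\to\Omega_p$ tends uniformly to the identity. This change of variables therefore multiplies the area and each integral in \eqref{var} by a factor tending to $1$, uniformly in $u$ and $m$. Hence $x(\Omega_p)$ and $y(\Omega_p)$ are continuous in $p$.

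We conclude by applying Theorem \ref{PM} to $F=x(\Omega_{s,t})-x_0$ and $G=y(\Omega_{s,t})-y_0$.
\end{proof}

We can now describe the diagram. The first assertion below is the theorem of Ftouhi and Henrot.

\begin{theorem}\label{main}
We have $\overline{\mathcal E}=[x_*,+\infty)\times[0,y_*]$. More precisely,
$$\mathcal E=\{(x_*,y_*)\}\cup\big((x_*,+\infty)\times[0,y_*)\big).$$
\end{theorem}

\begin{proof}
By \eqref{classical}, $\mathcal E$ lies in the closed strip, and by Lemma \ref{lemfill} it contains the open strip. This proves the first assertion.

For the second, we look at the boundary of the strip. By the equality cases in \eqref{classical}, the only point of $\mathcal E$ on the left side or the upper side is $(x_*,y_*)$. On the lower side, take $k\geq1$ unit discs and one disc of radius $a\in(0,1]$, all with disjoint closures. Their union gives the point $((k+a^2)x_*,0)$, and $k+a^2$ takes every value greater than $1$.
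\end{proof}

\begin{remark}
The same proof gives Theorem \ref{main} in $\R^N$, $N\geq2$, for $x=|\Omega|^{2/N}\lambda_1$ and $y=|\Omega|^{2/N}\mu_1$. Lemmas \ref{lemN} and \ref{lemD} hold with balls and cubes. If $\omega_N$ is the volume of the unit ball, a hole fills the fraction $\omega_N\kappa^N$ of its cube. One takes $\kappa\leq1/8$ with $2^N\omega_N\kappa^N\leq\min(\delta,1/2)$, and then $\eps<1/\sqrt N$ small enough. In $f_s$, the first coordinate on the unit sphere replaces $\cos\theta$. For the spikes one takes even smooth functions $h_n\geq0$ on the sphere with $\int h_n^N\to0$ and $\int h_n^{N+2}\to+\infty$, such as bumps of height $n$ on two opposite caps of measure $n^{-N-1}$.
\end{remark}

\end{document}
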